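# The Sample Complexity of Strong Stochastic Dominance: Matching Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong first-order stochastic dominance (FSD) compares two random objective vectors without choosing a utility function. In practice it is usually replaced by a proxy. We determine, up to constant factors, how many samples are needed to test strong FSD itself. For bounded densities on $[0,1]^d$, separating dominance from a violation of size $\varepsilon$ takes order $\varepsilon^{-2}\log^{3/2}(1/\varepsilon)$ samples when $d=2$, and order $\varepsilon^{-d}$ when $d\ge3$. Hölder smoothness $s$ lowers the second quantity to $\varepsilon^{-(2s+d)/(s+1)}$ and leaves the first unchanged. Error probability $\delta$ adds $\varepsilon^{-2}\log(1/\delta)$. The main contribution is the lower bound, which holds for all tests, even when one distribution is known. It shows that the Leighton–Shor rate $n^{-1/2}(\log n)^{3/4}$ of random planar matching is an information-theoretic barrier, and that no uniform root-$n$ test exists for two or more objectives. The proof constructs two priors by a recursion that repeatedly squares their statistical distance while preserving a constant fraction of their separation.

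## 1 Introduction

A candidate solution of a stochastic multi-objective problem produces a random vector, such as the accuracy and running time of a trained model. Choosing between two candidates means comparing two distributions on $\mathbb R^d$ that are known only through samples. Strong first-order stochastic dominance (FSD) holds when every decision maker with a non-decreasing utility agrees on the choice. Section 2 recalls the definition.

Sample-based methods commonly replace strong FSD by a more convenient relation:

- **Distribution functions.** Tests of Kolmogorov–Smirnov type extend from the line (Barrett and Donald 2003) to joint distribution functions (Perez 2018). They work at the root-$n$ scale but examine only orthants.
- **Relaxed transport.** Rioux et al. (2024) test an entropically regularized notion of almost dominance. Light (2026) gives finite-sample guarantees for relaxed orders in which gains may compensate losses.
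- **Multivariate quantiles.** Van der Laag et al. (2025) introduce center-outward $q$-dominance, which implies strong FSD when it holds for all $q$. Their sample size threshold concerns one of the two error probabilities and depends on a uniform gap between the quantile maps. Ma, Liu, and Zhuang (2025) study other orders built from the same quantiles.

One quantile map per distribution cannot characterize strong FSD, because stochastically ordered families need not admit a simultaneous monotone coupling, even on $\{0,1\}^2$ (Fill and Machida 2001). These approaches therefore leave a basic question open: how many samples does strong FSD itself require?

In this paper we answer that question. We measure failure of dominance by the largest violation over upper sets (Section 3). In Section 4 we prove that, for densities of Hölder smoothness $s\ge0$, the smallest violation that can be reliably detected from $n$ samples has order

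$$
r_n=\begin{cases} n^{-1/2}(\log n)^{3/4}, & d=2,\\[2pt] n^{-(s+1)/(2s+d)}, & d\ge3.\end{cases}\tag{1}
$$

For $s=0$ the upper bounds are essentially classical. They are the rates of the empirical measure on upper sets, due to Dudley (1982) for $d\ge3$, and to Shor (1986), Leighton and Shor (1989), and Rhee and Talagrand (1988) for $d=2$. The lower bounds in those works concern the empirical measure and do not constrain other procedures. This distinction matters. For total variation on a finite set, bias correction improves on the plug-in estimator by a logarithmic factor (Jiao, Han, and Weissman 2018). A similar gain occurs in testing whether a mass function is monotone on a matching poset (Aliakbarpour et al. 2019).

We show that no such gain is possible for strong FSD. To our knowledge, the minimax rate was not previously known in any dimension $d\ge2$. The standard tool for non-smooth functionals is a pair of moment-matched product priors (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). For the related problem of estimating Wasserstein distances, the lower bounds of Niles-Weed and Rigollet (2022) and Kato and Wang (2026) are sharp up to logarithms. In the plane, however, the logarithm in (1) is the whole question. Our priors match only first moments, but they do so recursively over many scales.

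## 2 Background

### 2.1 Stochastic Dominance

Vectors are ordered coordinatewise. A Borel set $U\subseteq\mathbb R^d$ is an *upper set* if $z\in U$ and $z'\ge z$ imply $z'\in U$. The letter $U$ always denotes such a set.

**Definition 1 (Strong FSD).** We write $P\succeq_1Q$ if $\int u\,dP\ge\int u\,dQ$ for every bounded, measurable, non-decreasing $u:\mathbb R^d\to\mathbb R$.

**Proposition 1 (Strassen 1965).** *The following are equivalent:*

1. *$P\succeq_1Q$;*
2. *$P(U)\ge Q(U)$ for every upper set $U$;*
3. *there is a coupling $X\sim P$, $Y\sim Q$ with $X\ge Y$ almost surely.*

### 2.2 Distribution Classes

For a function $p$ on $[0,1]^d$, let $\|p\|_0=\sup|p|$. For $s>0$, let $m$ be the largest integer smaller than $s$. Then $\|p\|_s$ is the maximum of the sup norms of the derivatives of order at most $m$ and the $(s-m)$-Hölder constants of those of order $m$.

For $K>1$, let $\mathcal P_{s,K}$ be the class of distributions on $[0,1]^d$ with a density satisfying $\|p\|_s\le K$. It contains the uniform distribution, which we denote by $\lambda$.

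Throughout, $d\ge2$, $s\ge0$ and $K>1$ are fixed. Constants $c$, $C$ and those implicit in $\asymp$ depend only on them unless stated otherwise. For signed measures, $\|\cdot\|$ is the total variation norm, so two probability measures are at distance at most 2.

## 3 Dominance Violation

### 3.1 Theoretical Definition

**Definition 2.** The *violation* of $P\succeq_1Q$ is
$$V(P,Q)=\sup_U\,\{Q(U)-P(U)\}.$$

Thus $V(P,Q)=0$ exactly when $P\succeq_1Q$. By the layer-cake formula, $V(P,Q)$ is the largest loss from choosing $P$ over $Q$ under a non-decreasing utility with values in $[0,1]$. By transport duality, $1-V(P,Q)$ is the largest value of $\mathbb P(X\ge Y)$ over all couplings (see Kamihigashi and Stachurski 2020). In particular, center-outward $q$-dominance implies $V(P,Q)\le1-q$, by Corollary 1(iii) of van der Laag et al. (2025).

### 3.2 Empirical Estimation

Let $P_n$ and $Q_n$ be the empirical measures of independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. Join $X_i$ to $Y_j$ when $X_i\ge Y_j$. By the deficiency form of Hall's theorem, $nV(P_n,Q_n)$ is the number of $Y_j$ left unmatched by a maximum matching. It is therefore computable in polynomial time.

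**Proposition 2.** *For $n\ge2$ there is an estimator $\widehat P(U)=n^{-1}\sum_ik_U(X_i)$, with $|k_U|\le C$, such that for all $P\in\mathcal P_{s,K}$,*
$$\mathbb E\sup_U|\widehat P(U)-P(U)|\le Cr_n .$$
*If $d=2$ or $s=0$, one may take $\widehat P=P_n$.*

The proof uses standard methods and is given in Appendix A. By the bounded differences inequality, with probability at least $1-\delta$,

$$\sup_U|\widehat P(U)-P(U)|\le C\Big(r_n+\sqrt{\log(1/\delta)/n}\Big).\tag{2}$$

## 4 Sample Complexity of Strong Dominance

**Definition 3.** Let $n^*(\varepsilon,\delta)$ be the least $n$ for which some test, possibly randomized, uses $n$ samples from each distribution to decide
$$H_0:\ P\succeq_1Q\qquad\text{against}\qquad H_1:\ V(P,Q)\ge\varepsilon,$$
with both error probabilities at most $\delta$, uniformly over $P,Q\in\mathcal P_{s,K}$.

### 4.1 Theoretical Properties

Our main result is the following lower bound.

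**Theorem 1.** *There is $c>0$ such that, for all large $n$, there are finitely supported priors $\pi_0,\pi_1$ on $\mathcal P_{s,K}$ satisfying:*

1. *$\lambda\succeq_1Q$ for every $Q$ in the support of $\pi_0$;*
2. *$V(\lambda,Q)\ge cr_n$ for every $Q$ in the support of $\pi_1$;*
3. *$\big\|\int Q^{\otimes n}d\pi_1(Q)-\int Q^{\otimes n}d\pi_0(Q)\big\|\to0$ as $n\to\infty$.*

Appendix B contains the complete proof. The idea is as follows. Under $\pi_1$, many small perturbations line up along the boundary of a hidden upper set. Under $\pi_0$, the same building blocks occur with the same probabilities, but they are staggered so that no boundary passes through many of them. The first-order statistical effects cancel, which squares the distance between the two laws. We then use the result as a building block and repeat. In the plane, perturbations at order $\log n$ different scales must all be hidden along one curve.

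Theorem 1 and Proposition 2 together determine the sample complexity.

**Theorem 2.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/3$,*
$$
n^*(\varepsilon,\delta)\asymp n_0(\varepsilon)+\frac{\log(1/\delta)}{\varepsilon^2},\qquad
n_0(\varepsilon)=\begin{cases}\varepsilon^{-2}\log^{3/2}(1/\varepsilon),&d=2,\\[2pt] \varepsilon^{-(2s+d)/(s+1)},&d\ge3.\end{cases}
$$
*The lower bound holds even if $P$ is known to equal $\lambda$.*

*Proof.* Reject $H_0$ when $\sup_U\{\widehat Q(U)-\widehat P(U)\}>\varepsilon/2$. This decision is correct whenever both estimators have uniform error below $\varepsilon/4$, so (2) gives the upper bound.

For the lower bound, let $n$ be the largest integer with $cr_n\ge\varepsilon$, so that $n\asymp n_0(\varepsilon)$. By Theorem 1, if $\varepsilon$ is small, every test using at most $n$ samples has worst-case error probabilities summing to more than $2/3$. Hence $n^*\ge c\,n_0(\varepsilon)$.

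A two-point argument (Appendix C) gives $n^*\ge c\varepsilon^{-2}\log(1/\delta)$ for $\delta\le1/8$. For larger $\delta$, this term is at most a constant times $n_0(\varepsilon)$. ∎

**Corollary 1.**

1. *The minimax risk $\inf_{\widehat V}\sup_{P,Q\in\mathcal P_{s,K}}\mathbb E|\widehat V-V(P,Q)|$ has order $r_n$. If $d=2$ or $s=0$, the matching statistic $V(P_n,Q_n)$ attains it.*
2. *Fix $q\in(0,1)$, and let $K$ be large enough in terms of $d$ and $s$. Testing $V\le1-q$ against $V\ge1-q+\varepsilon$ has the sample complexity in Theorem 2, with constants that also depend on $q$.*
3. *For $m$ candidate solutions, $C\{n_0(\varepsilon)+\varepsilon^{-2}\log(m/\delta)\}$ samples per candidate suffice to solve all pairwise testing problems simultaneously with probability at least $1-\delta$.*

*Proof.* Part 1 follows from Theorem 1 and Proposition 2. Part 3 and the upper bound in part 2 follow from (2). The lower bound in part 2 is proved in Appendix C. ∎

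Part 2 says that asking only for a coupling that is monotone with probability $q$ does not make the statistical problem easier.

### 4.2 Empirical Test

For bounded densities, the optimal rate is attained without knowledge of $K$ or $\varepsilon$. Draw a second, independent sample of size $n$ from $Q$, with empirical measure $Q_n'$, and put
$$T=V(P_n,Q_n)-V(Q'_n,Q_n),\qquad \tau=\sqrt{3\log(1/\delta)/n}.$$

**Proposition 3.** *The test that rejects when $T>\tau$ has Type I error at most $\delta$ for every pair $P\succeq_1Q$ on $\mathbb R^d$, without regularity assumptions. If $P,Q\in\mathcal P_{0,K}$ and $V(P,Q)\ge Cr_n+2\tau$, with $r_n$ taken at $s=0$, its Type II error is at most $\delta$.*

*Proof.* Changing one observation changes $T$ by at most $1/n$, or by at most $2/n$ if the observation belongs to $Q_n$. These bounds have squares summing to $6/n$. By the bounded differences inequality, each tail of $T-\mathbb ET$ beyond $\tau$ has probability at most $e^{-n\tau^2/3}=\delta$.

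If $P\succeq_1Q$, couple each $X_i$ with some $X_i'\sim Q$ satisfying $X_i'\le X_i$. Replacing the $X_i$ by the $X'_i$ can only increase the empirical violation, so $\mathbb ET\le0$. For $P,Q\in\mathcal P_{0,K}$, Proposition 2 gives $\mathbb ET\ge V(P,Q)-Cr_n$. ∎

## 5 Conclusion

We determined the sample complexity of testing strong FSD, up to constants, for every fixed dimension $d\ge2$, every Hölder smoothness, and every confidence level. With two objectives, strong FSD costs a factor $\log^{3/2}(1/\varepsilon)$ more than a comparison of distribution functions, and no finite smoothness removes this factor. With three or more objectives, the extra cost is polynomial. For bounded densities, maximum bipartite matching gives an optimal test. Any proxy that uses substantially fewer samples must sometimes reject true dominance or accept a violation of size $\varepsilon$.

Our results concern worst-case rates, and we have not optimized the constants. The sharp constants, their dependence on $d$, and adaptation to unknown smoothness for $d\ge3$ remain open.

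## Appendix A. Proof of Proposition 2

**The case $d=2$.** We use the up-right matching theorem in the form given by Coffman and Shor (1991). Give $N\ge2$ independent uniform points of the square independent fair signs. Match as many minus points as possible to coordinatewise larger plus points. Then the expected number of unmatched points is $O(\sqrt N\log^{3/4}N)$.

Put $\mathcal R_n(P)=\mathbb E\sup_U\sum_{i\le n}\sigma_i1_U(X_i)$, with independent fair signs $\sigma_i$. The excess of minus points in an upper set is at most the number of unmatched points. Hence $\mathcal R_N(\lambda)\le C\sqrt N\log^{3/4}N$.

Write $\lambda=K^{-1}P+(1-K^{-1})P'$ for a probability measure $P'$, and take $N=\lceil Kn\rceil$. With probability at least $1/2$, at least $n$ of the $N$ uniform points come from the first component. Keep $n$ of these and average over the other signs. Jensen's inequality gives $\mathcal R_n(P)\le2\mathcal R_N(\lambda)$. By symmetrization,
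$$\mathbb E\sup_U|P_n(U)-P(U)|\le4\mathcal R_n(P)/n\le Cr_n.$$

**The case $d\ge3$.** Partition $[0,1)^d$ into half-open dyadic cubes of side $2^{-j}$. Call a cube *cut* if it meets both $U$ and its complement. We need two facts.

- If a cube meets $U$, the next cube in direction $(1,\dots,1)$ is contained in $U$. So at most $d2^{j(d-1)}$ cubes are cut, and their total volume is at most $d2^{-j}$.
- The cubes meeting $U$ form an upper set of the grid, as do those contained in $U$. Each two-dimensional slice of such a set has at most $4^{2^j}$ possible shapes. So there are at most $\exp(C2^{j(d-1)})$ possible families of cut cubes.

Let $\Pi_j$ be the $L^2(\lambda)$ projection onto functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cube. These projections are uniformly bounded on $L^\infty$. Choose $J$ with $2^J\le n^{1/(2s+d)}<2^{J+1}$ and set $k_U=\Pi_J1_U$.

If $p$ is the density of $P$, the bias equals $\int(\Pi_J1_U-1_U)(p-\Pi_Jp)\,d\lambda$. The first factor is bounded and vanishes off the cut cubes. The second is $O(2^{-Js})$ by Taylor's theorem. The bias is therefore $O(2^{-J(s+1)})=O(r_n)$.

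For the stochastic error, write $k_U=\Pi_01_U+\sum_{j<J}(\Pi_{j+1}-\Pi_j)1_U$. The first term contributes $O(n^{-1/2})$. The $j$th difference vanishes off the cut cubes of level $j$. On each cut cube it is a combination, with coefficients in $[-C,C]$, of $O(1)$ fixed functions bounded by 1, namely rescaled monomials on the subcubes.

This difference thus lies in the convex hull of the finite family $\mathcal F_j$ obtained by choosing a family of cut cubes and coefficients $\pm C$. We have $\log|\mathcal F_j|\le C2^{j(d-1)}$. Every $f\in\mathcal F_j$ satisfies $|f|\le C$ and $\int f^2dP\le C2^{-j}$. Since $2^{jd}\le n$, Bernstein's inequality and a union bound give
$$
\mathbb E\max_{f\in\mathcal F_j}\Big|\int f\,d(P_n-P)\Big|\le C\Big(\frac{2^{j(d-2)/2}}{\sqrt n}+\frac{2^{j(d-1)}}n\Big)\le \frac{C\,2^{j(d-2)/2}}{\sqrt n}.
$$
The sum over $j<J$ is $O(r_n)$.

If $s=0$, then $\widehat P$ agrees with $P_n$ on unions of level-$J$ cubes. Within the unit cube, $U$ lies between two such unions. Both are upper sets of the cube, and their $P$-measures differ by at most $Kd2^{-J}$. The bound therefore holds for $P_n$ too. ∎

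## Appendix B. Proof of Theorem 1

### B.1 Reduction to Lipschitz Graphs

Put $D=d-1$ and $\Lambda=D^2$. For a small constant $\eta>0$, introduce coordinates $(x,y)\in\mathbb R^D\times\mathbb R$ by
$$z=(\tfrac12,\dots,\tfrac12)+\eta\Big\{y\,(1,\dots,1)+D\big(x_1,\dots,x_D,-\textstyle\sum_ix_i\big)\Big\}.$$
Then $z\ge z'$ if and only if $y-y'\ge N(x-x')$, where
$$N(x)=D\max\big(-x_1,\dots,-x_D,\textstyle\sum_i x_i\big),\qquad |x|_\infty\le N(x)\le\Lambda|x|_\infty .$$
Distances and Lipschitz constants in $x$ will refer to the sup norm. The epigraph of every 1-Lipschitz function is an upper set. Conversely, every upper set other than $\emptyset$ and $\mathbb R^d$ is, up to a null set, the epigraph of a $\Lambda$-Lipschitz function.

In these coordinates let $\mathcal C_0=[-1,1]^d$ and $\mathcal C_\pm=\mathcal C_0\pm(0,2\Lambda+3)$. Every point of $\mathcal C_0$ dominates all of $\mathcal C_-$ and is dominated by all of $\mathcal C_+$. Fix $\eta$ so that the three boxes lie inside the original unit cube. There $d\lambda=\nu\,dx\,dy$ for a constant $\nu>0$. Fix smooth $\varphi_\pm\ge0$ supported in $\mathcal C_\pm$ with $\int\varphi_\pm\,dx\,dy=1$.

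We will construct finitely many smooth functions $\Phi_e\ge0$ supported in $\mathcal C_0$. Put $g_e=-\partial_y\Phi_e$. The sets $Z_e=\{g_e\ne0\}$ will be pairwise disjoint. For a set $E$ of indices, whose members we call *lit*, define
$$g_E=\sum_{e\in E}g_e,\qquad \Gamma(E,f)=\iint_{y\ge f(x)}g_E\,dy\,dx=\sum_{e\in E}\int\Phi_e(x,f(x))\,dx .$$
We call $\Gamma(E,f)$ the *gain* of $f$. For random $E$, let $\mu(E)$ be the law of the Poisson process on $\bigcup_eZ_e$ with intensity $n(1+g_E)\lambda$, averaged over $E$.

**Proposition 4.** *Fix a sufficiently small $\kappa>0$. For all large $n$ there are such functions $\Phi_e$, a number $t\asymp\kappa r_n$, and random sets $E_0,E_1$ with the following properties, where the constants do not depend on $\kappa$.*

- *(a) $\|g_E\|_s\le C\kappa$ for every $E$.*
- *(b) For every realization, $\Gamma(E_0,f)\le t$ for all $\Lambda$-Lipschitz $f$.*
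- *(c) For every realization, $\Gamma(E_1,f)\ge2t$ for some 1-Lipschitz $f$.*
- *(d) $\|\mu(E_1)-\mu(E_0)\|\to0$ as $n\to\infty$.*

*Proof of Theorem 1 from Proposition 4.* Let $Q_E$ have $\lambda$-density
$$1+g_E+t(\varphi_--\varphi_+),$$
and let $\pi_b$ be the law of $Q_{E_b}$. This density integrates to 1. By (a), for small $\kappa$ and large $n$ it is positive and $Q_E\in\mathcal P_{s,K}$.

If $U$ misses $\mathcal C_0$, it misses $\mathcal C_-$. If $U$ contains $\mathcal C_0$, it contains $\mathcal C_+$. In both cases $\int_Ug_E\,d\lambda=0$ and $Q_E(U)\le\lambda(U)$. In the remaining case, $U$ contains $\mathcal C_+$ and misses $\mathcal C_-$. If $f$ describes its boundary, then
$$Q_E(U)-\lambda(U)=\nu\{\Gamma(E,f)-t\}.\tag{3}$$
Thus (b) gives part 1. The epigraph of the function in (c) falls in the last case, because its gain is nonzero. So $V(\lambda,Q_{E_1})\ge\nu t$, which is part 2.

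Outside $\bigcup_e Z_e$, the intensity $nQ_E$ does not depend on $E$. By (d), the two mixtures of Poisson processes with intensity $nQ_E$ are therefore at distance $o(1)$. The number of points is Poisson$(n)$ for every $E$. So this distance is the Poisson$(n)$ average over $m$ of the distances between the mixtures of $Q_E^{\otimes m}$. These distances are non-decreasing in $m$, and $\mathbb P(\text{Poisson}(n)\ge n)\ge1/2$. Part 3 follows. ∎

### B.2 Cancellation

The Poisson laws on $Z_e$ with intensities $n(1+g_e)\lambda$ and $n\lambda$ have $\chi^2$-divergence $\exp(n\int g_e^2d\lambda)-1$. Consequently, for $\kappa\le1$,

$$n\int g_e^2\,d\lambda\le C\kappa^2\quad\Longrightarrow\quad\text{these two laws are at distance at most }C'\kappa.\tag{4}$$

The next lemma makes a small distance much smaller.

**Lemma 1.** *Partition a finite set of sites into $m$ columns. Suppose each site $e$ carries two laws with $\|\mu^1_e-\mu^0_e\|\le a$. For a random set $\sigma$ containing one site from each column, put*
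$$\mu_\sigma=\mathbb E\bigotimes_e\mu_e^{1\{e\in\sigma\}}.$$
*If two such sets satisfy $\mathbb P(e\in\sigma)=\mathbb P(e\in\sigma')$ for every $e$, then $\|\mu_\sigma-\mu_{\sigma'}\|\le2(ma)^2$.*

*Proof.* We may assume $ma\le1$. Write $\mu_e^1=\mu_e^0+\Delta_e$ and expand the products. The terms with at most one factor $\Delta_e$ have the same expectation under $\sigma$ and $\sigma'$. In each expansion, the other terms have total norm at most $(1+a)^m-1-ma\le(ma)^2$. ∎

To iterate the lemma, suppose that $a_j\le C_ja_{j-1}^p$, where $p>1$, $C_j\ge1$, and $\Sigma=\sum_{j\ge1}p^{-j}\log C_j<\infty$. Taking logarithms and dividing by $p^j$ gives

$$a_j\le(e^{\Sigma}a_0)^{p^j}.\tag{5}$$

### B.3 Proof of Proposition 4 for $d\ge3$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to 1 at the center. Put
$$\alpha=\int_{[0,1]^D}\psi\big(x,\operatorname{dist}(x,\partial[0,1]^D)\big)\,dx>0 .$$
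Choose an integer $R_0\ge\max(4\Lambda D,4/\alpha)$. Set
$$R_j=2^jR_0,\qquad h=n^{-1/(2s+d)},\qquad A=\kappa h^{s+1}.$$

**Blocks.** A level-$j$ block is a cube of side $w_j$ in the $(x,y)$ coordinates, where $w_0=h$ and $w_j=R_j^4w_{j-1}$. A level-0 block $e$ with lowest corner $z_e$ carries the function $\Phi_e=A\psi((\cdot-z_e)/h)$.

For $j\ge1$, write $R=R_j$ and $w=w_{j-1}$. Tile the base of a level-$j$ block by $D$-dimensional cubes of side $w$. The *columns* are the tiles at distance at least $2\Lambda R^2w$ from the boundary of the base. There are $R^4-4\Lambda R^2$ of them in each direction, which is a multiple of $R$. They cover a fraction at least $1-4\Lambda D/R^2\ge1-1/R$ of the base.

Above each column place $R$ blocks of level $j-1$, in *layers* $r=0,\dots,R-1$. Layer $r$ starts at height $2\Lambda Rwr$ above the base. These blocks have disjoint interiors and lie inside their parent.

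**Random sets.** Each block receives an input bit. A level-0 block is lit exactly when its input is 1. A higher block draws $u$ uniformly from $\{0,\dots,R-1\}$. In a column whose first index is $c$, it selects the block in layer

$$u\quad\text{if its input is }1,\qquad\qquad u+c\bmod R\quad\text{if its input is }0.\tag{6}$$

Selected blocks receive input 1 and all others receive input 0. All draws are independent.

Let $k=\lceil2\log_2\log n\rceil$. Then $w_k=h\,e^{O(k^2)}\to0$. Place $\lfloor1/w_k\rfloor^D\le n$ blocks of level $k$ side by side on $[0,1]^D\times\{0\}$. Their bases have total volume $v\ge2^{-D}$. Let $E_b$ be the lit set when all of them receive input $b$, and put $t=\alpha Av/4\asymp\kappa r_n$.

**Property (a).** The supports are disjoint, so the derivatives of $g_E$ of order $l$ are bounded by $C_l\kappa h^{s-l}$. Interpolation gives $\|g_E\|_s\le C\kappa$.

**Property (b).** Let $\beta_jAw_j^D$ be the largest gain of a $\Lambda$-Lipschitz function from a level-$j$ block with input 0. Then $\beta_0=0$.

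Split the columns into groups of $R$ that are consecutive in the first direction. On a group, $f$ oscillates by at most $\Lambda Rw$, which is less than the gap between layers. Its graph therefore meets at most one layer above the group. By (6), exactly one of the $R$ blocks in that layer has input 1. This block contributes at most $Aw^D$, and each of the others at most $\beta_{j-1}Aw^D$. Hence $\beta_j\le\beta_{j-1}+1/R_j$, and $\beta_k\le1/R_0\le\alpha/4$.

**Property (c).** Measure heights from the base of a block. We claim that a level-$j$ block with input 1 admits a 1-Lipschitz function that vanishes on the boundary of its base and has gain at least
$$\alpha Aw_j^D\prod_{i=1}^j(1-1/R_i).$$
For $j=0$, use the distance to the boundary. For $j\ge1$, start from the minimum of that distance and the height of layer $u$. This function is constant on the union of the columns. On each column, add the function of the selected block. The result is continuous and 1-Lipschitz, and the claim follows by induction. The product is at least $1-1/R_0\ge1/2$. Joining the functions of the level-$k$ blocks gives (c).

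**Property (d).** Let $a_j$ be the distance between the laws of the Poisson process in a level-$j$ block under the two inputs. We have $n\int g_e^2d\lambda\le C\kappa^2nh^{2s+d}=C\kappa^2$, so $a_0\le C\kappa$ by (4).

Under either input, rule (6) selects each sub-block with probability $1/R$. Lemma 1 gives $a_j\le2R_j^{8D}a_{j-1}^2$. For small $\kappa$, (5) yields $a_k\le e^{-2^k}\le e^{-\log^2n}$. Thus $\|\mu(E_1)-\mu(E_0)\|\le na_k\to0$. ∎

### B.4 Proof of Proposition 4 for $d=2$

Here $\Lambda=1$. Let $L=2^k$, where $k$ is chosen in Step 2, and set
$$\theta=L^{-1/2},\qquad A=\kappa\sqrt{\theta/n},\qquad t=AL/16,\qquad R_0=512,\qquad R_i=2^iR_0 .$$
The use of $L$ scales with aspect ratio $L^{-1/2}$ comes from the lower bound for random matching (Shor 1986). The branching geometry resembles that of Laakso (2002). The new task is to hide the perturbations at all these scales from every test.

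Define bracketed words, called *programs*, by
$$G_0=\mathsf S,\qquad G_i=\mathsf B_i\big[\,\mathsf B_i[\,G_{i-1}G_{i-1}\,]\,\big].$$
A letter $\mathsf S$ will insert perturbations, and a letter $\mathsf B_i$ will hide those inside its brackets. The program $G_k$ has $L$ letters $\mathsf S$. For $1\le i\le k$, it has $2L/2^i$ letters $\mathsf B_i$, each with $2^i$ letters $\mathsf S$ inside its brackets.

**Step 1: Geometry.** A *segment* $e$ is the graph of an affine function $\ell_e$ over a dyadic interval $I_e\subseteq[0,1]$. Its *diamond* is
$$\Diamond(e)=\{(x,y):x\in I_e,\ |y-\ell_e(x)|<\theta\operatorname{dist}(x,\partial I_e)\}.$$
Generation 0 consists of $[0,1]\times\{0\}$. Read the letters of $G_k$ from left to right. Each letter replaces every segment $e$ of the current generation by its *children*.

- The letter $\mathsf S$ cuts $e$ into four equal segments.
- The letter $\mathsf B_i$, with $R=R_i$, divides $I_e$ into $R^9$ *columns* of width $v=|I_e|/R^9$. The first $R^8$ and last $R^8$ columns are *outer*, and the rest are *middle*. The two outer columns adjacent to the middle are *ramps*. Let $\xi$ be the continuous function that equals 1 on the middle, is affine on each ramp, and equals 0 elsewhere. Define $R$ *branches*
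$$\gamma_r=\ell_e+2Hr\,\xi,\qquad H=R^3\theta v/2,\qquad r=0,\dots,R-1 .$$
The children are the restrictions of the branches to the columns. Coinciding restrictions count as one child.

The *corridor* of a branch $\gamma$ is the set of $(x,y)$ with $x$ in the middle and $|y-\gamma(x)|<H$.

We check that the children of $e$ have disjoint diamonds contained in $\Diamond(e)$. This is clear for $\mathsf S$, and for outer columns other than ramps. On the ramps and the middle, all child diamonds and corridors lie within vertical distance $R^4\theta v$ of $\ell_e$. There $\Diamond(e)$ has half-height at least $(R^8-1)\theta v$, which proves containment.

In the middle, the corridors are disjoint and contain the child diamonds. On a ramp, at horizontal distance $u$ from the fork, adjacent branches are $R^3\theta u$ apart, while their diamonds have half-height at most $\theta u$. This proves disjointness.

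By induction, the diamonds within each generation are disjoint. So are all the corridors created by one letter.

**Step 2: Perturbations and property (a).** Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1/4,1/4)$ and equal to 1 on $[-1/8,1/8]$. Let $e$ be a segment to which a letter $\mathsf S$ is applied. With $w=|I_e|$ and $m_e$ the midpoint of $I_e$, define
$$\Phi_e(x,y)=A\,\chi\Big(\frac{x-m_e}{w}\Big)\,\chi\Big(\frac{y-\ell_e(x)}{\theta w}\Big).$$
This function is supported in $\Diamond(e)$. Its last factor equals 1 on the diamonds of the four children, so $g_e$ vanishes there. By Step 1, the sets $Z_e$ are pairwise disjoint. Moreover,

$$n\int g_e^2\,d\lambda\le Cn\Big(\frac A{\theta w}\Big)^2\theta w^2=C\kappa^2.\tag{7}$$

The program $G_i$ divides a horizontal interval into $b_i$ equal parts, where $b_0=4$ and $b_i=R_i^{18}b_{i-1}^2$. Hence

$$\log b_i\le C2^i.\tag{8}$$

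All segments therefore have width at least $e^{-CL}$. Their slopes are at most $2LR_k^4\le CL^5$ in absolute value. It follows that the derivatives of $g_E$ of order at most $\lceil s\rceil$ are bounded by $\kappa n^{-1/2}e^{C_1L}$, for a constant $C_1$.

Choose $L$ to be the largest power of two with $e^{C_1L}\le\sqrt n$. Then (a) holds, $L\asymp\log n$, and
$$t=\frac{\kappa L^{3/4}}{16\sqrt n}\asymp\kappa r_n.$$

**Step 3: The random sets.** A subprogram of $G_k$ can be *run* on a segment $e$ of the generation at which it starts, with an input bit. Its *terminal* segments are the descendants of $e$ after its last letter. A run lights some segments and marks some terminal segments as *active*. All random draws below are independent.

- **$\mathsf S$.** With input 1, light $e$ and make its four children active. With input 0, do neither.
- **$WW$.** Run the first $W$ on $e$ with the given input. Then run the second $W$ on each resulting terminal segment, with input 1 if that segment is active and input 0 otherwise. The active segments are those of the second runs.
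- **$\mathsf B_i[W]$.** Draw $u$ uniformly from $\{0,\dots,R_i-1\}$. In column $c$, select the child on the branch given by rule (6). Run $W$ with input 1 on the selected children and input 0 on the others. If the input was 1, the active segments are those of these runs. If the input was 0, *no terminal segment is active*, and we call the selected children *decoys*.

In every case, all segments lit by the inner runs remain lit. Let $E_b$ be the lit set when $G_k$ is run on generation 0 with input $b$.

By induction, a run with input 0 has no active terminal segments. A run of $G_i$ with input 1 has exactly $b_i$ of them, one above each terminal interval. The rule that decoys pass on no activity confines their effect to the brackets in which they were created.

**Step 4: Property (d).** For a subprogram $W$ run on $e$, observe the Poisson process on those sets $Z_{e'}$ that this run can light. Let $a(W)$ be the largest distance between the laws of this observation under the two inputs, over all occurrences of $W$ and all starting segments. By (4) and (7), $a(\mathsf S)\le C\kappa$.

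In $\mathsf B_i[W]$, a child is selected with probability equal to the fraction of branches containing it, whichever input is given. Lemma 1 yields
$$a(\mathsf B_i[W])\le2\big(R_i^9\,a(W)\big)^2 .$$

Now consider $G_iG_i$ with input 1. Condition on the first run, and change the inputs of the second runs on its $b_i$ active segments to 0. This changes the law by at most $b_i\,a(G_i)$. The second runs are now independent of the first. Changing the input of the first run to 0 costs at most another $a(G_i)$. Thus
$$a(G_iG_i)\le2b_i\,a(G_i).$$

Combining these bounds,
$$a(G_i)\le128\,R_i^{54}\,b_{i-1}^4\,a(G_{i-1})^4 .$$
By (8), the series $\sum_i4^{-i}\log(128R_i^{54}b_{i-1}^4)$ converges, and its sum does not depend on $n$. For a small fixed $\kappa$, (5) gives $a(G_k)\le e^{-4^k}\to0$.

**Step 5: Property (c).** Run $G_k$ with input 1. By induction on the program, the active terminal segments form the graph of a continuous piecewise affine function $F$. Their ancestors in generation $j$ form the graph of a function $F_j$, with $F_0=0$. A letter $\mathsf B_i$ replaces each segment of the current graph by one of its branches. A letter $\mathsf S$ leaves the graph unchanged, and all segments of the graph to which it is applied are lit.

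The increment $F_j'-F_{j-1}'$ has mean zero on each interval of generation $j-1$, and $F'_{j-1}$ is constant there. So the increments are orthogonal in $L^2[0,1]$. At a letter $\mathsf B_i$, the increment has absolute value at most $R_i^4\theta$. It is supported on the ramps, which have total length $2R_i^{-9}$. Therefore
$$\int_0^1(F')^2\,dx\le\sum_{i=1}^k\frac{2L}{2^i}\cdot\frac{2\theta^2}{R_i}\le\frac4{3R_0}<\frac1{256}.$$

Extend $F'$ by zero. Let $\Omega\subseteq[0,1]$ be the set where its uncentered Hardy–Littlewood maximal function is at most 1. The weak-type inequality on the line gives
$$|[0,1]\setminus\Omega|\le2\int|F'|\le1/8.$$
The restriction of $F$ to $\Omega$ is 1-Lipschitz. Extend it to a 1-Lipschitz function $f$ on $\mathbb R$.

For all but finitely many $x$, the point $(x,F(x))$ lies in the diamond of an active terminal segment, and hence in the diamonds of all its ancestors. If a letter $\mathsf S$ is applied to such an ancestor $e$, then $\Phi_e(x,F(x))=A$ whenever $x$ is in the central quarter of $I_e$. For each letter $\mathsf S$, these quarters have total length $1/4$. Consequently,
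$$\Gamma(E_1,f)\ge AL\big(\tfrac14-\tfrac18\big)=2t .$$

**Step 6: Property (b).** We need an elementary case of the square-function estimate of Jones (1990). For an interval $J$, let $\omega_J$ be the largest vertical distance on $J$ between $f$ and its chord over $J$.

**Lemma 2.** *If $f$ is 1-Lipschitz, then $\sum_J\omega_J^2/|J|\le3$, where $J$ ranges over the dyadic subintervals of $[0,1]$.*

*Proof.* Let $c_I$ be the difference between $f$ and its chord over $I$ at the midpoint of $I$. Bessel's inequality for $f'$ in the Haar system gives $\sum_I4c_I^2/|I|\le1$. Put $\zeta=\sum_{j\ge0}2^{-j/2}=2+\sqrt2$. The Faber–Schauder expansion on $J$ and the Cauchy–Schwarz inequality give
$$\omega_J^2\le\Big(\sum_{j\ge0}\ \max_{I\subseteq J,\ |I|=2^{-j}|J|}|c_I|\Big)^2\le\zeta\sum_{j\ge0}2^{j/2}\sum_{I\subseteq J,\ |I|=2^{-j}|J|}c_I^2 .$$
Divide by $|J|=2^j|I|$ and sum over $J$. The result is at most $\zeta^2/4<3$. ∎

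Fix a run of $G_k$ with input 0 and a 1-Lipschitz function $f$. For each occurrence $B$ of a letter $\mathsf B_i$, write $i(B)=i$ and
$$Y_B=\{x\in[0,1]:(x,f(x))\text{ lies in the diamond of a decoy created by }B\}.$$

Consider a lit segment. The chain of nested runs leading to it begins with input 0 and ends with input 1. So some run in this chain has input 0 and directly calls a run with input 1. This cannot be a run of $WW$, since input 0 activates nothing. It is therefore a run of some $\mathsf B_i[W]$. Hence the lit segment is a decoy of that letter or descends from one, and its letter $\mathsf S$ is one of the $2^i$ inside the brackets.

Each letter $\mathsf S$ contributes at most $A$ at any point. It follows that

$$\Gamma(E_0,f)\le A\sum_B2^{i(B)}|Y_B|.\tag{9}$$

Fix $B$, with its parameters $R$, $v$ and $H$. Split the middle columns into *groups* of $R$ consecutive columns. Groups are dyadic subintervals of $[0,1]$. Call a group $J$ *rough* if
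$$\omega_J>\frac H{2R}=\frac{R\theta|J|}4 .$$
Let $\rho_B$ be the total length of the rough groups, counting each interval once.

The group length $Rv$ lies strictly between the widths of the generations before and after $B$. Different letters therefore have groups of different lengths, and Lemma 2 gives $\sum_B(R_{i(B)}\theta/4)^2\rho_B\le3$. Since $R_i^2\ge2^iR_0^2$ and $\theta^2=1/L$,

$$\sum_B2^{i(B)}\rho_B\le48L/R_0^2.\tag{10}$$

We claim that every group $J$ that is not rough satisfies

$$|Y_B\cap J|\le4|J|/R.\tag{11}$$

Let $\ell$ be the chord of $f$ over $J$. For each branch $\gamma$ created by $B$ above $J$, from any parent segment, put
$$T_\gamma=\{x\in J:|\ell(x)-\gamma(x)|<H\},\qquad T'_\gamma=\{x\in J:|\ell(x)-\gamma(x)|<H/R\}.$$
The sets $T_\gamma$ are disjoint because the corridors are disjoint. A child diamond has half-height at most $\theta v/2\le H/(2R)$. So if $x\in J$ and $(x,f(x))$ lies in the diamond of a child on $\gamma$, then $x\in T_\gamma'$. There are two cases.

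- Suppose $T_\gamma=J$ for some $\gamma$. Then the graph of $f$ over $J$ meets child diamonds on this branch only. By (6), the branch has at most one decoy above $J$. Hence $|Y_B\cap J|\le|J|/R$.
- Otherwise, take any $\gamma$ with $T'_\gamma\ne\emptyset$. On $J$, the function $|\ell-\gamma|$ takes both a value below $H/R$ and a value at least $H$. The affine function $\ell-\gamma$ thus has a slope $\sigma\ne0$, and
$$|T_\gamma|\ge\frac{H-H/R}{|\sigma|},\qquad|T'_\gamma|\le\frac{2H}{R|\sigma|}\le\frac{2|T_\gamma|}{R-1}.$$
Summing over $\gamma$ gives $|Y_B\cap J|\le2|J|/(R-1)$.

This proves (11). The outer columns have total length $2/R$, so $|Y_B|\le6/R+\rho_B$. Combining this with (9) and (10),
$$
\Gamma(E_0,f)\le A\Big(\sum_{i=1}^k\frac{2L}{2^i}\cdot2^i\cdot\frac6{R_i}+\frac{48L}{R_0^2}\Big)\le AL\Big(\frac{12}{R_0}+\frac{48}{R_0^2}\Big)<\frac{AL}{16}=t .
$$
This proves (b), and completes the proofs of Proposition 4 and Theorem 1. ∎

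## Appendix C. Dependence on $\delta$ and on $q$

Let $\lambda_\pm$ be the probability measures with $\lambda$-densities $\varphi_\pm/\nu$ from Appendix B.1.

**Dependence on $\delta$.** Take $P=\lambda$, and compare $Q^{(0)}=\lambda$ with $Q^{(1)}=\lambda+\varepsilon(\lambda_+-\lambda_-)$. For small $\varepsilon$, both belong to $\mathcal P_{s,K}$. The upper set $\{y\ge0\}$ shows that $V(\lambda,Q^{(1)})\ge\varepsilon$. The Kullback–Leibler divergence of $Q^{(1)}$ from $Q^{(0)}$ is at most $C\varepsilon^2$.

By the Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6), the two error probabilities of any test sum to at least $\frac12e^{-Cn\varepsilon^2}$. Hence $n^*\ge c\varepsilon^{-2}\log(1/(4\delta))$. For $\delta\le1/8$, we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

**Dependence on $q$.** Take the distributions $Q$ from Theorem 1 and from the two-point argument, constructed with $K=2$. Replace each pair $(\lambda,Q)$ by
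$$\widetilde P=q\lambda+(1-q)\lambda_-,\qquad\widetilde Q=qQ+(1-q)\lambda_+ .$$
Both belong to $\mathcal P_{s,K}$ once $K\ge\max(2,\|\varphi_+/\nu\|_s,\|\varphi_-/\nu\|_s)$.

If $\lambda\succeq_1Q$, then $V(\widetilde P,\widetilde Q)\le1-q$. Under each alternative, the violation was exhibited on an upper set that contains $\mathcal C_+$ and misses $\mathcal C_-$. A violation $\varepsilon'$ on that set becomes $1-q+q\varepsilon'$ for the new pair. Samples from the new pair can be simulated from equally many samples of $Q$. Both lower bounds therefore carry over with $\varepsilon'=\varepsilon/q$, which proves part 2 of Corollary 1. ∎
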